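# A Scalar Proof of Descent for Multi-Subspace Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Luo, Nie, Ding and Huang: their reweighted algorithm never increases an objective that combines an $\ell_2/\ell_1$ loss, a smoothed trace norm and an $\ell_1$ norm. In the left singular basis of the current iterate, one step of the algorithm is a Weiszfeld step for a sum of Euclidean lengths. One scalar inequality therefore handles all three terms, and the matrix lemma of the earlier proofs is not needed. The argument covers all data, all positive parameters and all starting points, after two necessary corrections to the printed update. We also revisit the recovery proposition of the same paper. Its block diagonal part has a short proof. Its connectivity part is false as stated, and we prove a corrected version.

## 1 Introduction

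Sparse and low rank models are a standard way to describe data lying near a union of subspaces. Luo, Nie, Ding and Huang [1] combine both requirements in the Multi-Subspace Representation (MSR) and compute it by reweighted least squares. The result they call their main theorem [1, Theorem 3] says that the objective is non-increasing along the iteration.

The obstacle in proving this is the trace norm, because the matrix square roots at two successive iterates need not commute. The usual remedy is a separate lemma that bounds the trace of a matrix square root by a quadratic. Our point is that this lemma can be dropped. It is enough to know that a coordinate of a vector is at most its length.

Below we (1) prove the main theorem from this fact and $2ab\le a^2+b^2$, (2) reprove the block structure of the noise-free minimizers and give a condition under which the blocks are connected, and (3) show by small examples that our corrections to [1] are necessary. The proof of the main theorem is in §4.3. It uses only the definitions in §3.1 and §4.2, and it invokes no lemma or cited result.

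## 2 Problem Description and the Noise-Free Solution

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$ be a real data matrix. Appending a row of ones gives $\tilde{\mathbf X}=[\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_n]$. We write $\|\cdot\|$ for Euclidean length, $\|\cdot\|_*$ for the trace norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm.

### 2.1 The Discovery Problem

Suppose that $\mathbf X=[\mathbf X_1,\dots,\mathbf X_K]$, where group $k$ has $n_k$ points. The groups span *independent* affine subspaces if the column spaces of $\tilde{\mathbf X}_1,\dots,\tilde{\mathbf X}_K$ form a direct sum. To find the groups, [1] fixes $\delta>0$ and solves

$$
\min_{\mathbf Z}\ J_1(\mathbf Z)=\|\mathbf Z\|_*+\delta\|\mathbf Z\|_1
\quad\text{s.t.}\quad \tilde{\mathbf X}\mathbf Z=\tilde{\mathbf X}. \tag{1}
$$

Join points $i$ and $j$ when $Z_{ij}\ne0$ or $Z_{ji}\ne0$. Proposition 1 of [1] asserts that, for independent subspaces, every minimizer is block diagonal and each block is connected. The second assertion fails for the four corners of a square (§5.2).

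### 2.2 Recovery of the Subspaces

Let $r_k$ be the rank of $\tilde{\mathbf X}_k$, and let $\mathbf P_k$ be the orthogonal projector onto its row space. Call a group *irreducible* if it cannot be split into two nonempty independent groups. For example, more than $r_k$ points in general position in their subspace form an irreducible group.

**Proposition 1.** *Let the subspaces be independent, and let $\mathbf Z$ minimize Eq. (1).*

*(a) $\mathbf Z=\operatorname{diag}(\mathbf Z_1,\dots,\mathbf Z_K)$, with one block for each group.*

*(b) If group $k$ is irreducible and $\delta(\|\mathbf P_k\|_1-n_k)<1$, then $\mathbf Z_k$ is connected.*

*Proof.* (a) Let $\mathbf R$ be diagonal, with $-1$ on group $k$ and $+1$ elsewhere. By independence there is a linear map $\mathbf T$ with $\mathbf T\tilde{\mathbf X}=\tilde{\mathbf X}\mathbf R$. Hence

$$
\tilde{\mathbf X}\mathbf{RZR}=\mathbf T\tilde{\mathbf X}\mathbf{ZR}=\mathbf T\tilde{\mathbf X}\mathbf R=\tilde{\mathbf X}.
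$$

So $(\mathbf Z+\mathbf{RZR})/2$ is feasible, and its trace norm is at most $\|\mathbf Z\|_*$ by the triangle inequality. This matrix is $\mathbf Z$ with the entries between group $k$ and the other groups erased. Those entries must be zero, since otherwise erasing them would lower $J_1$.

(b) Both norms add over diagonal blocks, and replacing $\mathbf Z_k$ by $\mathbf P_k$ preserves feasibility. Thus $J_1(\mathbf Z_k)\le r_k+\delta\|\mathbf P_k\|_1$.

Suppose that, after reordering, $\mathbf Z_k$ splits into two diagonal blocks, and split $\tilde{\mathbf X}_k=[\mathbf U,\mathbf V]$ accordingly. Then $\mathbf Z_k^T$ fixes every vector in the row space of $\operatorname{diag}(\mathbf U,\mathbf V)$. By irreducibility this space has dimension at least $r_k+1$, so at least $r_k+1$ singular values of $\mathbf Z_k$ are $\ge1$. The columns of $\mathbf Z_k$ sum to one, so $\|\mathbf Z_k\|_1\ge n_k$. Therefore $J_1(\mathbf Z_k)\ge r_k+1+\delta n_k$, which contradicts the hypothesis on $\delta$. ∎

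Irreducibility is necessary for connectivity, by (a) applied to a finer partition. Since $\|\mathbf P_k\|_1\le n_k\|\mathbf P_k\|_F=n_k\sqrt{r_k}$, the condition on $\delta$ holds whenever $\delta n_k(\sqrt{r_k}-1)<1$.

## 3 Representation of Noisy Data

### 3.1 The Objective

From now on the data are arbitrary. Fix $\lambda,\delta,\epsilon>0$. For $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_n]\in\mathbb R^{n\times n}$, put $\mathbf S(\mathbf Y)=(\mathbf Y\mathbf Y^T+\epsilon\mathbf I)^{1/2}$. The objective in the main theorem [1, Eq. (24)] is

$$
J(\mathbf Y)=\sum_i\|\tilde{\mathbf x}_i-\tilde{\mathbf X}\mathbf y_i\|
+\lambda\operatorname{tr}\mathbf S(\mathbf Y)+\delta\sum_{i,j}|Y_{ji}|. \tag{2}
$$

### 3.2 Relation to Previous Work

Descent proofs for such objectives ordinarily pass through

$$
\operatorname{tr}\mathbf S(\mathbf Y)\le\operatorname{tr}\mathbf S(\mathbf Z)
+\tfrac12\operatorname{tr}\big[\mathbf S(\mathbf Z)^{-1}(\mathbf Y\mathbf Y^T-\mathbf Z\mathbf Z^T)\big], \tag{3}
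$$

or its analogue for another smoothing. In [1] this is Lemma 4, proved by completing a square of noncommuting matrices under the trace. Fornasier, Rauhut and Ward [2] and Mohan and Fazel [3] use an auxiliary minimization over positive definite weight matrices. Lu, Lin and Yan [4] treat sums of non-smooth terms. They use the concavity and the gradient of $\mathbf M\mapsto\operatorname{tr}\mathbf M^{p}$ for $0<p<1$, with a second lemma for the column norms.

Kümmerle, Masak and Stöger [5, Appendix B.3] review the concavity and variational proofs. They obtain a third by specializing their analysis of harmonic-mean weights, which rests on a Sylvester equation and iterated pinching. We know that third proof only in outline, and it may overlap with our first step, which is an elementary pinching inequality.

Both of our ingredients are classical. The scalar step is the usual descent argument for Weiszfeld's method [6,7], also used for the $\ell_2/\ell_1$ norm in [8]. The bound on a trace by a sum of lengths is a case of Peierls' inequality, a standard route to the concavity of trace functions [9]. The view of the trace norm as an $\ell_2/\ell_1$ norm in the best orthonormal basis appears in Argyriou, Evgeniou and Pontil [10].

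Our contribution is to apply this view directly to a step of the algorithm. The overall scheme is still majorization followed by minimization. What disappears is Eq. (3) as a statement to be proved, together with the matrix square, the optimization over weights, or the concavity theorem and derivative behind it. The three terms of $J$ also no longer need separate estimates.

For Proposition 1(a), erasing the off-diagonal blocks is the argument of [11,12]. We have only merged it with the familiar proof of pinching by sign changes. Connectivity in related models is studied in [13,14], and Zhang and Xia [15] relate it to sums of ranks, as we do in (b).

## 4 The Algorithm and Its Analysis

### 4.1 Outline of the Proof

To reduce a sum of lengths $\sum_\ell\ell(\mathbf Y)$ from a point $\mathbf Z$, Weiszfeld's method minimizes $\sum_\ell\ell(\mathbf Y)^2/\ell(\mathbf Z)$. We exhibit a sum of lengths that lies above $J$, equals $J$ at the current iterate, and has the MSR update as its Weiszfeld step.

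### 4.2 The Iteration

> **Algorithm 1** (from [1])
>
> **Input:** $\tilde{\mathbf X},\lambda,\delta,\epsilon$ and a starting matrix $\mathbf Z^0$.
>
> **For** $t=0,1,\dots$, put $\mathbf Z=\mathbf Z^t$ and
> $$\mathbf B=\mathbf S(\mathbf Z)^{-1},\qquad d_i=\|\tilde{\mathbf x}_i-\tilde{\mathbf X}\mathbf z_i\|,\qquad \mathbf D_i=\operatorname{diag}(|Z_{1i}|^{-1},\dots,|Z_{ni}|^{-1}).$$
> Obtain the columns of $\mathbf Z^{t+1}$ from
> $$\big[\tilde{\mathbf X}^T\tilde{\mathbf X}+d_i(\lambda\mathbf B+\delta\mathbf D_i)\big]\mathbf z_i^{t+1}=\tilde{\mathbf X}^T\tilde{\mathbf x}_i. \tag{4}$$

The listing in [1] omits the absolute values in $\mathbf D_i$, and it gives $\mathbf D_i$ the coefficient $\lambda\delta$ instead of $\delta$. Either misprint allows a step to increase $J$ (§5.1). If the coefficient $\lambda\delta$ is kept, everything below holds with $\lambda\delta$ in place of $\delta$ in Eq. (2).

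Divided by $d_i$, the equations (4) are the normal equations of a least squares problem. They say that $\mathbf Z^{t+1}$ minimizes

$$
Q(\mathbf Y)=\sum_i\frac{\|\tilde{\mathbf x}_i-\tilde{\mathbf X}\mathbf y_i\|^2}{d_i}
+\lambda\sum_i\mathbf y_i^T\mathbf B\mathbf y_i+\delta\sum_{i,j}\frac{Y_{ji}^2}{|Z_{ji}|}. \tag{5}
$$

This form also defines the step when a denominator vanishes, with the usual conventions $0/0=0$ and $c/0=+\infty$ for $c>0$. Then $Q$ is finite exactly on an affine space containing $\mathbf Z$. It has a unique minimizer there because $\mathbf B$ is positive definite.

### 4.3 Theoretical Analysis of Algorithm 1

**Theorem 1** ([1, Theorem 3]). *For all data, all $\lambda,\delta,\epsilon>0$ and every $\mathbf Z^0$, Algorithm 1 satisfies $J(\mathbf Z^{t+1})\le J(\mathbf Z^t)$ for every $t$.*

*Proof.* Put $\mathbf Z=\mathbf Z^t$, and choose an orthonormal basis with $\mathbf S(\mathbf Z)\mathbf u_k=s_k\mathbf u_k$. Let $\ell$ run through the list of $n+n+n^2$ functions

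$$
\|\tilde{\mathbf x}_i-\tilde{\mathbf X}\mathbf y_i\|,\qquad
\lambda\|\mathbf S(\mathbf Y)\mathbf u_k\|,\qquad \delta|Y_{ji}|.
$$

We have $\mathbf u_k^T\mathbf S(\mathbf Y)\mathbf u_k\le\|\mathbf S(\mathbf Y)\mathbf u_k\|$, and both sides equal $s_k$ at $\mathbf Y=\mathbf Z$. Summing over $k$ gives

$$
J(\mathbf Y)\le\sum_\ell\ell(\mathbf Y),\qquad J(\mathbf Z)=\sum_\ell\ell(\mathbf Z). \tag{6}
$$

Since $\|\mathbf S(\mathbf Y)\mathbf u_k\|^2=\epsilon+\sum_i(\mathbf u_k^T\mathbf y_i)^2$ and $\mathbf B=\sum_k\mathbf u_k\mathbf u_k^T/s_k$,

$$
\sum_\ell\frac{\ell(\mathbf Y)^2}{\ell(\mathbf Z)}=Q(\mathbf Y)+\lambda\epsilon\operatorname{tr}\mathbf B. \tag{7}
$$

So the left side is no larger at $\mathbf Y=\mathbf Z^{t+1}$ than at $\mathbf Y=\mathbf Z$. Now use $2b\le a+b^2/a$, which under our conventions holds for all $a,b\ge0$:

$$
2J(\mathbf Z^{t+1})\le\sum_\ell2\ell(\mathbf Z^{t+1})
\le\sum_\ell\ell(\mathbf Z)+\sum_\ell\frac{\ell(\mathbf Z^{t+1})^2}{\ell(\mathbf Z)}
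\le2\sum_\ell\ell(\mathbf Z)=2J(\mathbf Z).\qquad∎
$$

As $J\ge0$, the objective values converge.

Global optimality of the limit is a separate claim in [1], and it needs further hypotheses. The printed starting point $\mathbf Z^0=\mathbf 0$ leaves Eq. (4) undefined, and under Eq. (5) it is a fixed point that need not be optimal (§5.1). We record a conditional statement, proved by the type of ratio argument that Kuhn [7] used for Weiszfeld's method.

**Proposition 2.** *Suppose that no iterate has a zero entry, that $\mathbf Z^t\to\mathbf Z^*$, and that $\tilde{\mathbf X}\mathbf z_i^*\ne\tilde{\mathbf x}_i$ for all $i$. Then $\mathbf Z^*$ is a global minimizer of $J$.*

*Proof.* The function $F=J-\delta\|\cdot\|_1$ is convex, because $\operatorname{tr}\mathbf S(\mathbf Y)=\|[\mathbf Y,\sqrt\epsilon\,\mathbf I]\|_*$. It is differentiable at $\mathbf Z^*$, where column $i$ of its gradient is

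$$
\frac{\tilde{\mathbf X}^T(\tilde{\mathbf X}\mathbf z_i^*-\tilde{\mathbf x}_i)}{\|\tilde{\mathbf X}\mathbf z_i^*-\tilde{\mathbf x}_i\|}+\lambda\mathbf S(\mathbf Z^*)^{-1}\mathbf z_i^*.
$$

Put $\mathbf G=-\nabla F(\mathbf Z^*)/\delta$. Dividing Eq. (4) by $d_i$ and letting $t\to\infty$ gives $Z_{ji}^{t+1}/|Z_{ji}^t|\to G_{ji}$. If $Z_{ji}^*\ne0$, then $G_{ji}$ is its sign. In every case $|G_{ji}|\le1$, since otherwise $|Z_{ji}^t|$ would grow geometrically. Thus $\mathbf G$ is a subgradient of $\|\cdot\|_1$ at $\mathbf Z^*$, and $\mathbf 0\in\partial J(\mathbf Z^*)$. ∎

## 5 Toy Examples

### 5.1 One Data Point

Take $n=1$ and $\mathbf X=0$. The objective and the update as printed in [1] are

$$
J(z)=|1-z|+\lambda\sqrt{z^2+\epsilon}+\delta|z|,\qquad
z\mapsto\Big[1+\lambda|1-z|\Big(\frac1{\sqrt{z^2+\epsilon}}+\frac\delta z\Big)\Big]^{-1}.
$$

Each row below isolates one misprint. The values are limits as $\epsilon\to0$, so by continuity both increases persist for small $\epsilon>0$.

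| Misprint | $\lambda$ | $\delta$ | Step | Objective |
|---|---|---|---|---|
| No absolute value | $1$ | $5/4$ | $-1\mapsto2$ | $17/4\mapsto11/2$ |
| Coefficient $\lambda\delta$ | $1/4$ | $1$ | $1/2\mapsto2/3$ | $9/8\mapsto7/6$ |

The right derivative of $J$ at $0$ is $\delta-1$. Hence the fixed point $z=0$ is not optimal when $\delta<1$.

### 5.2 Four Corners of a Square

Take $K=1$ and the points $(0,0,1)$, $(1,0,1)$, $(1,1,1)$, $(0,1,1)$, which form an irreducible group. The kernel of $\tilde{\mathbf X}$ is spanned by $\mathbf v=(1,-1,1,-1)^T$. The feasible matrices in Eq. (1) are therefore $\mathbf Z=\mathbf I+\mathbf v\mathbf w^T$ with $\mathbf w\in\mathbb R^4$.

Column $j$ has $\ell_1$ norm $|1+v_jw_j|+3|w_j|\ge1+2|w_j|$, and $\|\mathbf Z\|_*\ge\operatorname{tr}\mathbf Z\ge4-\|\mathbf w\|_1$. Hence

$$
J_1(\mathbf Z)\ge J_1(\mathbf I)+(2\delta-1)\|\mathbf w\|_1.
$$

For $\delta\ge1/2$ the identity is a minimizer, and for $\delta>1/2$ it is the only one. Its graph has four components, although there is only one subspace. Here $\mathbf P_1=\mathbf I-\mathbf v\mathbf v^T/4$ and $\|\mathbf P_1\|_1=6$, so the condition in Proposition 1(b) reads $\delta<1/2$. It is therefore sharp on this example.

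## 6 Conclusions

We have proved the descent theorem for MSR by recognizing each iteration as a Weiszfeld step. The trace norm is then treated like the other two terms, and one scalar inequality completes the proof, including the case of vanishing denominators. The connectivity and global optimality claims that accompany the theorem in [1] do not hold unconditionally. We have given a counterexample and a sufficient condition for each.
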